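# Sharp Dimension-Free Stability of KL Divergence under Perturbations of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Kullback–Leibler (KL) divergence from an arbitrary distribution $P$ can change when its reference is perturbed. The bound of Pan *et al.* needs two Gaussian references at divergence $\epsilon<1/12$, and it grows with the dimension. We allow any log-concave reference $Q_1$, any $\epsilon>0$, and any $Q_2$ with $\mathrm{KL}(Q_1\Vert Q_2)\le\epsilon$ whose potential has bounded curvature relative to that of $Q_1$. Over this class we find the exact maximum and minimum of $\mathrm{KL}(P\Vert Q_2)$ given $\mathrm{KL}(P\Vert Q_1)$. Neither depends on the dimension, and asymmetric Laplace distributions attain both. For Gaussian references we also prove a moment bound that is strictly smaller than that of Pan *et al.* wherever theirs applies, and whose $\sqrt\epsilon$ coefficient is optimal for each individual $P$.

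## I. Introduction

KL divergence obeys no triangle inequality, so control of $\mathrm{KL}(P\Vert Q_1)$ and $\mathrm{KL}(Q_1\Vert Q_2)$ does not in general bound $\mathrm{KL}(P\Vert Q_2)$. This is an obstacle in out-of-distribution (OOD) detection, policy optimization and sampling, where one reference distribution is often replaced by a nearby one.

For three Gaussian distributions, Zhang *et al.* [1] proved a dimension-free relaxed triangle inequality, and Xiao *et al.* [2] found its sharp form. Pan *et al.* [3] then allowed $P$ to be arbitrary. For Gaussians with $\mathrm{KL}(\mathcal N_1\Vert\mathcal N_2)\le\epsilon<1/12$, they bound $|\mathrm{KL}(P\Vert\mathcal N_1)-\mathrm{KL}(P\Vert\mathcal N_2)|$ by a quantity $B(\epsilon)$ of order $\sqrt\epsilon$. The exponent is optimal, but $B(\epsilon)$ always exceeds $\sqrt{6d\epsilon}/2$ in dimension $d$. They leave non-Gaussian references and the reverse direction of the divergence open.

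**Research Question.** *Does stability survive when none of the three distributions is Gaussian, and what is the exact worst case?*

We answer this for a log-concave reference. Let $Q_i$ have density $e^{-V_i}$, and suppose that $\alpha\nabla^2V_1\preceq\nabla^2V_2\preceq\beta\nabla^2V_1$ with $V_1$ convex and $0<\alpha\le1\le\beta$. If $\mathrm{KL}(Q_1\Vert Q_2)\le\epsilon$, a simplified form of our result reads

$$\sqrt{a\,\mathrm{KL}(P\Vert Q_1)}-\sqrt\epsilon\;\le\;\sqrt{\mathrm{KL}(P\Vert Q_2)}\;\le\;\sqrt{b\,\mathrm{KL}(P\Vert Q_1)}+\sqrt\epsilon. \tag{1}$$

The factors $a\ge\alpha-\sqrt{2\epsilon}$ and $b\le\beta+\sqrt{2\epsilon}+\epsilon$ are explicit and optimal. Each side of (1) needs only the corresponding curvature bound, and no differentiability is required.

We make three contributions.

1. We find the exact extreme values of $\mathrm{KL}(P\Vert Q_2)$ for all $\alpha,\beta,\epsilon$ and $\mathrm{KL}(P\Vert Q_1)$, in every dimension (Theorem 1 and Proposition 1).
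2. For Gaussian references, we remove the restriction $\epsilon<1/12$, strictly improve $B(\epsilon)$, and identify the best $\sqrt\epsilon$ coefficient for each $P$ (Theorem 2 and Proposition 2).
3. We deduce a moment bound for non-Gaussian references, a bound for the reverse divergence, and a nonasymptotic multistep bound.

Sections II and III cover earlier work and the setting. Section IV contains the results, Section V a numerical comparison, and Section VI the conclusion. Supporting proofs are in the Appendix.

## II. Related Work

**Gaussian References.** The closest works are [1]–[3]. For Gaussian $P$, the upper bound in Theorem 2(i) is the main theorem of [2]. All of Theorem 2(i) can also be deduced from [1] and [2] by matching the first two moments of $P$. We include it because it follows from our method, and do not count it as a main contribution. Nguyen *et al.* [4] reduce likelihood maximization over a KL ball of Gaussians with fixed mean to a scalar convex program.

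**Comparison of Divergences.** The weak triangle inequality for Rényi divergences [5] gives
$$\mathrm{KL}(P\Vert Q_2)\le2\,\mathrm{KL}(P\Vert Q_1)+\log\bigl(1+\chi^2(Q_1\Vert Q_2)\bigr);$$
see [6, Lemma B.8]. It requires control of a stronger divergence between the references, whereas we assume a bound on KL only. Meckes and Meckes [7] compare distances between log-concave measures with dimension-dependent constants. Dimension-free comparisons are known between a strongly log-concave measure and the Gaussian [8], and between Gaussian location mixtures with bounded means [9].

**Log-Concavity.** Paouris and Valettas [10] obtain deviation inequalities from concavity properties of the distribution function of a convex function. Our log-likelihood ratio need not be convex or concave. The key observation here is that adding an independent exponential variable gives it a log-concave tail, through the standard lifting to an epigraph. We then use a classical crossing argument from reliability theory and Tchebycheff systems [11], [12]. For exponential tilts, Bubeck and Eldan [13] exploit a related extremal property of the exponential distribution. Our curvature conditions are the relative smoothness and relative strong convexity of [14].

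## III. Background and Research Problem

Let $f(x)=x-\log x-1$. As in [1], let $w_1(t)\le1\le w_2(t)$ denote the solutions of $f(x)=t$ for $t\ge0$. We write $x_\pm=\max\{\pm x,0\}$. A random variable $Z$ has a *log-concave tail* if $z\mapsto\Pr(Z>z)$ is log-concave. We use two standard results.

- **Prékopa's theorem** [15]. If $F(x,z)$ is log-concave and integrable in $x$ for each $z$, then $\int F(x,z)\,dx$ is log-concave. Hence convolution preserves log-concavity of densities, and a log-concave density has a log-concave tail.
- **Gibbs variational inequality** [16, Ch. 4]. If $\mathrm{KL}(P\Vert Q)<\infty$ and $\mathbb E_Qe^g<\infty$, then $\mathbb E_Pg_+<\infty$ and $\mathbb E_Pg\le\mathrm{KL}(P\Vert Q)+\log\mathbb E_Qe^g$.

For $\mathcal N_i=\mathcal N(\mu_i,\Sigma_i)$, put $p_i=\|\Sigma_i^{-1}\|_{\rm op}$, $\sigma^2=\|\Sigma_2\|_{\rm op}$ and $M_j=\mathbb E_P\|X\|^j$. The bound of [3, Theorem 1] is

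$$B(\epsilon)=-\frac d2\log\Bigl(1-\sqrt{6\epsilon/d}\Bigr)+C_1\sqrt\epsilon+C_2\epsilon, \tag{2}$$

where

$$\begin{aligned}C_1&=\sqrt2\,\sigma p_2(\|\mu_2\|+M_1)+\tfrac{\sqrt6}{2}\,p_1p_2\sigma^2\bigl(\|\mu_1\|^2+2\|\mu_2\|M_1+M_2\bigr),\\ C_2&=p_2\sigma^2\bigl(1+2\sqrt3\,p_1\sigma M_1\bigr).\end{aligned}$$

Our setting is the following. Let $\Omega\subseteq\mathbb R^d$ be open and convex. Let $Q_1,Q_2$ be probability distributions on $\Omega$ with densities $q_i=e^{-V_i}$. The potentials $V_i$ are real-valued, and **$V_1$ is convex**. We impose one or both of the following conditions.

**Assumption 1.** For some $\beta\ge1$, the function $\beta V_1-V_2$ is convex.

**Assumption 2.** For some $\alpha\in(0,1]$, the function $V_2-\alpha V_1$ is convex.

Both conditions are affine invariant. They cover the following cases.

1. An exponential tilt $q_2\propto q_1e^{v^\top x}$ of any log-concave density satisfies both with $\alpha=\beta=1$.
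2. If $\nabla^2V_1\succeq\lambda I$ with $\lambda>0$ and $\nabla^2V_2\preceq\Lambda I$, Assumption 1 holds with $\beta=\max\{1,\Lambda/\lambda\}$.
3. Let $Q_1=\mathcal N(0,I)$, and let $Q_2$ be any distribution convolved with $\mathcal N(0,tI)$. Then $\|x\|^2/(2t)-V_2(x)$ is a log-Laplace transform, hence convex. Assumption 1 holds with $\beta=\max\{1,1/t\}$, even if $Q_2$ is multimodal.

For $\epsilon>0$, define $a<\alpha$ and $b>\beta$ by

$$a=w_1\bigl(f(\alpha)+\epsilon\bigr),\qquad b=w_2\bigl(f(\beta)+\epsilon\bigr). \tag{3}$$

**Research Question.** *Given $\mathrm{KL}(P\Vert Q_1)=C$ and $\mathrm{KL}(Q_1\Vert Q_2)\le\epsilon$, what are the extreme values of $\mathrm{KL}(P\Vert Q_2)$ under these assumptions?*

## IV. Theoretical Result

**Overview.** Lemma 1 collects estimates for $f$. Lemma 2 compares a variable having a log-concave tail with a shifted exponential, and Lemma 3 describes the extremal distributions. Lemma 4 produces log-concave tails from the log-likelihood ratio, which removes the dimension from the problem. Lemma 5 turns this into sharp Rényi bounds, from which the main theorem follows.

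Throughout, $\xi$ is an exponential variable of mean one, independent of all other variables.

### A. Preliminary Lemmas

**Lemma 1.**

(i) The function $\varphi(u)=f(1+u)/u^2$, with $\varphi(0)=1/2$, decreases on $(-1,\infty)$.

(ii) For $t\ge0$, we have $w_2(t)-1\le\sqrt{2t}+t$ and $\sqrt{2t}-t\le1-w_1(t)\le\sqrt{2t}$. Also, $b\le\beta+\sqrt{2\epsilon}+\epsilon$ and $a\ge\alpha-\sqrt{2\epsilon}$.

(iii) If $0<\epsilon<1/12$, then $w_2(2\epsilon)-1<\sqrt{6\epsilon}$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $Z$ be integrable with a log-concave tail, and let $Z^*=z_0+\tau\xi$ with $\tau>0$. Let $\eta\in\{-1,1\}$, and suppose that
$$\mathbb EZ=\mathbb EZ^*,\qquad \mathbb Ee^{\eta Z}=\mathbb Ee^{\eta Z^*}<\infty.$$
Then $\mathbb Ee^{tZ}\le\mathbb Ee^{tZ^*}$ whenever $0<t<1/\tau$ and $t\ge\eta$.

*Proof.* See Appendix B. ∎

For $\theta\in(0,1]$ and $r>0$, put $m_\theta(r)=\theta+(1-\theta)r$. Let $L_{\theta,r}$ be the asymmetric Laplace distribution with density

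$$\ell_{\theta,r}(x)=\frac{\theta r}{m_\theta(r)}\exp\Bigl(-rx_+-\frac{\theta}{1-\theta}\,x_-\Bigr).$$

For $\theta=1$ this means the exponential distribution of rate $r$ on $\Omega=(0,\infty)$.

**Lemma 3.** We have

$$K_\theta(r,c):=\mathrm{KL}(L_{\theta,r}\Vert L_{\theta,c})=f\Bigl(\frac cr\Bigr)-f\Bigl(\frac{m_\theta(c)}{m_\theta(r)}\Bigr). \tag{4}$$

On $(0,1]$, the function $K_\theta(\cdot,1)$ decreases strictly from $\infty$ to $0$, and $K_\theta(1,\cdot)$ is decreasing. The potential of $L_{\theta,c}$ is $m_\theta(c)$ times that of $L_{\theta,1}$, plus an affine function.

*Proof.* See Appendix C. ∎

For $C\ge0$, let $r_\theta(C)$ be the unique $r\in(0,1]$ with $K_\theta(r,1)=C$.

### B. KL Divergence Controls Rényi Divergences

Let $h=\log(q_1/q_2)=V_2-V_1$ and $X\sim Q_1$. Define
$$Z_{\rm up}=h(X)+(\beta-1)\xi,\qquad Z_{\rm lo}=-h(X)+(1-\alpha)\xi.$$

**Lemma 4.** Under Assumption 1, $Z_{\rm up}$ has a log-concave tail. Under Assumption 2, so does $Z_{\rm lo}$.

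*Proof.* Let $T=V_1(X)+\xi$. The pair $(X,T)$ has density $e^{-t}$ on the convex set $\mathcal E=\{(x,t):x\in\Omega,\ t>V_1(x)\}$. Substituting $\xi=T-V_1(X)$ gives
$$Z_{\rm up}=(\beta-1)T-(\beta V_1-V_2)(X),\qquad Z_{\rm lo}=(1-\alpha)T-(V_2-\alpha V_1)(X).$$
Under the relevant assumption, each variable has the form $g(X,T)$ with $g$ concave. The function
$$e^{-t}\,\mathbf 1\{(x,t)\in\mathcal E,\ g(x,t)>z\}$$
is therefore log-concave in $(x,t,z)$. Its integral over $(x,t)$ is the tail probability at $z$, and Prékopa's theorem applies. ∎

Define
$$H(s)=\int q_1^{1-s}q_2^{s}=\mathbb Ee^{-sh(X)},\qquad \Psi_s(x)=s\log x-\log(1-s+sx).$$
We treat two cases in parallel.

- *Upper case:* $(\gamma,c)=(\beta,b)$, $Z=Z_{\rm up}$, and $-1/(b-1)<s<0$.
- *Lower case:* $(\gamma,c)=(\alpha,a)$, $Z=Z_{\rm lo}$, and $1\le s<1/(1-a)$.

We call these values of $s$ *admissible*.

**Lemma 5.** In either case, suppose that $Z$ has a log-concave tail and $\mathrm{KL}(Q_1\Vert Q_2)\le\epsilon$. Then, for every admissible $s$,

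$$\log H(s)\le\Psi_s(c)-\Psi_s(\gamma)\le\frac{s(s-1)}{1-s+sc}\,\epsilon. \tag{5}$$

*Proof.* See Appendix D. ∎

### C. Sharp Stability Theorem

Set $\theta_+=\dfrac{b-\beta}{b-1}$ and $\theta_-=\dfrac{\alpha-a}{1-a}$. Both lie in $(0,1]$, and they satisfy $m_{\theta_+}(b)=\beta$ and $m_{\theta_-}(a)=\alpha$.

**Theorem 1.** In the setting of Section III, let $\mathrm{KL}(Q_1\Vert Q_2)\le\epsilon$ with $\epsilon>0$. Let $P$ be any distribution with $C=\mathrm{KL}(P\Vert Q_1)<\infty$.

(i) Under Assumption 1,
$$\mathrm{KL}(P\Vert Q_2)\le B_+:=K_{\theta_+}\bigl(r_{\theta_+}(C),\,b\bigr),$$
and the right inequality in (1) holds.

(ii) Under Assumption 2,
$$\mathrm{KL}(P\Vert Q_2)\ge B_-:=K_{\theta_-}\bigl(\min\{r_{\theta_-}(C),a\},\,a\bigr),$$
and the left inequality in (1) holds.

**Corollary 1.** Suppose that both assumptions hold. Put $\rho=\max\{\beta-1,1-\alpha\}$ and $\omega=\rho+\sqrt{2\epsilon}+\epsilon$. Then
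$$|\mathrm{KL}(P\Vert Q_2)-\mathrm{KL}(P\Vert Q_1)|\le g_\epsilon(C):=\omega C+2\sqrt{(1+\omega)C\epsilon}+\epsilon.$$
In particular, for bounded $C$ and $\rho=O(\sqrt\epsilon)$, the change is $O(\sqrt\epsilon)$ uniformly in $d$.

*Proof of Theorem 1 and Corollary 1.* Write $D=\mathrm{KL}(P\Vert Q_2)$. By Lemma 4, inequality (5) is available in the relevant case.

**Step 1. A family of linear inequalities.**

The Gibbs inequality with $g=-h$ gives $\mathbb E_Ph_-<\infty$. Hence $D=C+\mathbb E_Ph$, possibly with both sides infinite. Taking $g=-sh$ for an admissible $s$ gives

$$(1-s)C+sD\ge-\log H(s). \tag{6}$$

In the upper case $s<0$, so the Gibbs inequality also shows that $D<\infty$. In the lower case we may assume $D<\infty$, since otherwise the claims are trivial.

**Step 2. The exact bounds.**

Let $\theta$ be $\theta_+$ in the upper case and $\theta_-$ in the lower case, so that $m_\theta(c)=\gamma$. Put $r=r_\theta(C)$.

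Two situations are immediate. In the upper case with $C=0$, we have $P=Q_1$ and $D\le\epsilon=K_\theta(1,b)$. In the lower case with $r>a$, we have $B_-=0$.

In all other situations, $s=(r-1)/(c-1)$ is admissible. Then $r=1-s+sc$. Since $m_\theta$ is affine and $m_\theta(1)=1$, also $m_\theta(r)=1-s+s\gamma$. Therefore
$$\ell_{\theta,1}^{\,1-s}\,\ell_{\theta,c}^{\,s}=\Bigl(\frac c\gamma\Bigr)^{s}\frac{m_\theta(r)}r\,\ell_{\theta,r}=e^{\Psi_s(c)-\Psi_s(\gamma)}\,\ell_{\theta,r}.$$
Take logarithms and integrate against $L_{\theta,r}$. As $K_\theta(r,1)=C$, this gives

$$(1-s)C+sK_\theta(r,c)=\Psi_s(\gamma)-\Psi_s(c). \tag{7}$$

Together, (5), (6) and (7) yield $sD\ge sK_\theta(r,c)$. This reads $D\le B_+$ when $s<0$, and $D\ge B_-$ when $s\ge1$.

**Step 3. The square-root form.**

Insert the last bound of (5) into (6), divide by $s$, and set $\lambda=1-1/s$. We obtain

$$D\le\lambda C+\frac{\lambda\epsilon}{\lambda-b}\quad(\lambda>b),\qquad\qquad D\ge\lambda C-\frac{\lambda\epsilon}{a-\lambda}\quad(0\le\lambda<a)$$

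in the upper and lower cases respectively.

With $\lambda=b+u$, the first bound is $bC+\epsilon+uC+b\epsilon/u$. Its infimum over $u>0$ is $(\sqrt{bC}+\sqrt\epsilon)^2$. In the second bound, take $\lambda=a-\sqrt{a\epsilon/C}$ if $aC\ge\epsilon$, and $\lambda=0$ otherwise. The result is $D\ge(\sqrt{aC}-\sqrt\epsilon)_+^2$. This proves (1).

Finally, Lemma 1(ii) gives $1-\omega\le a<1<b\le1+\omega$. Expanding the squares yields

$$\epsilon-g_\epsilon(C)\le D-C\le g_\epsilon(C), \tag{8}$$

which proves Corollary 1. ∎

**Tightness.** Neither bound of Theorem 1 can be improved for any value of the parameters.

**Proposition 1.** Fix $d\ge1$, $0<\alpha\le1\le\beta$, $\epsilon>0$ and $C\ge0$. Each of $B_+$ and $B_-$ is attained by a triple satisfying the hypotheses of Theorem 1 and both assumptions. Moreover,
$$B_+\ge bC+\epsilon,\qquad B_-\le aC+\epsilon.$$

*Proof.* Take $(\theta,c)=(\theta_+,b)$ for $B_+$, and $(\theta,c)=(\theta_-,\max\{r_{\theta_-}(C),a\})$ for $B_-$. With $r=r_\theta(C)$, let
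$$P=L_{\theta,r},\qquad Q_1=L_{\theta,1},\qquad Q_2=L_{\theta,c}.$$
Since $m_\theta(c)\in[\alpha,\beta]$, Lemma 3 gives both assumptions. By (3) and (4), $K_{\theta_+}(1,b)=K_{\theta_-}(1,a)=\epsilon$, so the monotonicity in Lemma 3 gives $\mathrm{KL}(Q_1\Vert Q_2)\le\epsilon$. Also $\mathrm{KL}(P\Vert Q_1)=C$ and $\mathrm{KL}(P\Vert Q_2)=B_\pm$. For $d>1$, take the product of each distribution with $\mathcal N(0,I_{d-1})$. This preserves the assumptions and the divergences. The two inequalities are proved in Appendix C. ∎

Letting $C\to\infty$ shows that $a$ and $b$ are the best possible factors in (1). The worst-case change is also at least $\rho C-\epsilon$. For fixed $C>0$, the $\sqrt\epsilon$ rate therefore holds over the class *if and only if* $\rho=O(\sqrt\epsilon)$.

**Remark 1.** Neither hypothesis of Theorem 1(i) can be dropped. In both examples below, $\mathrm{KL}(P\Vert Q_1)<\infty$ and $\mathrm{KL}(Q_1\Vert Q_2)\le3t$, yet $\mathrm{KL}(P\Vert Q_2)=\infty$ for every $t>0$.

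- Let $Q_1=\mathcal N(0,1)$, $q_2\propto q_1e^{-tx^4}$ and $p\propto(1+x^2)^{-2}$. Both references are log-concave, but Assumption 1 fails.
- On $(0,\infty)$, let $q_1=2(1+x)^{-3}$, $q_2\propto q_1e^{-tx}$ and $p=(1+x)^{-2}$. Here $V_1-V_2$ is affine, but $V_1$ is not convex.

### D. Gaussian References

For two Gaussians, no curvature parameters are needed.

**Lemma 6.** Let $Q_i=\mathcal N_i\otimes\mathcal N_i$ for nondegenerate Gaussians $\mathcal N_1,\mathcal N_2$. Then $h(X)$ and $-h(X)$ both have log-concave tails.

*Proof.* See Appendix E. ∎

Suppose that $\mathrm{KL}(P\Vert\mathcal N_1)<\infty$, and let $Y=\Sigma_1^{-1/2}(X'-\mu_1)$ with $X'\sim P$. The Gibbs inequality applied to $\|Y\|^2/4$ shows that $\mathbb E\|Y\|^2<\infty$. Define
$$\bar y=\mathbb EY,\qquad S=\mathbb E[YY^\top],\qquad R=\sqrt{\|S-I\|_F^2+2\|\bar y\|^2}.$$

**Theorem 2.** Let $\mathcal N_1,\mathcal N_2$ be nondegenerate Gaussians with $\mathrm{KL}(\mathcal N_1\Vert\mathcal N_2)\le\epsilon$, where $\epsilon>0$ is arbitrary. Let $C=\mathrm{KL}(P\Vert\mathcal N_1)<\infty$.

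(i) The following bounds hold, and both are attained:
$$\tfrac12f\bigl(\max\{1,\,w_1(2\epsilon)w_2(2C)\}\bigr)\le\mathrm{KL}(P\Vert\mathcal N_2)\le\tfrac12f\bigl(w_2(2\epsilon)w_2(2C)\bigr).$$

(ii) The difference $\Delta=\mathrm{KL}(P\Vert\mathcal N_2)-C$ satisfies
$$|\Delta|\le B^*(\epsilon):=\epsilon+\tfrac12\bigl(w_2(2\epsilon)-1\bigr)R\le R\sqrt\epsilon+(R+1)\epsilon.$$
Conversely, for every such $P$, $\mathcal N_1$ and $\epsilon$, there is an $\mathcal N_2$ with $\mathrm{KL}(\mathcal N_1\Vert\mathcal N_2)\le\epsilon$ and $\Delta\ge R\sqrt\epsilon-R\epsilon$.

*Proof.* By affine invariance, assume that $\mathcal N_1=\mathcal N(0,I)$.

**Step 1. Proof of (i).**

The proof of Theorem 1 uses the assumptions only through the conclusion of Lemma 4. By Lemma 6, that conclusion holds for $Q_i=\mathcal N_i\otimes\mathcal N_i$ with $\alpha=\beta=1$. Apply the argument to $P\otimes P$, so that all divergences double. Now $\theta_\pm=1$, $K_1(r,c)=f(c/r)$ and $r=1/w_2(2C)$, which gives the bounds.

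For equality, take centered Gaussians that differ from $\mathcal N_1$ only in the first variance. Use $1/r$ for $P$. For $\mathcal N_2$, use $1/w_2(2\epsilon)$ for the upper bound and $1/\max\{r,w_1(2\epsilon)\}$ for the lower bound.

**Step 2. Bounding the natural parameters.**

Write $\Sigma_2^{-1}=I+A$ and $u=\Sigma_2^{-1}\mu_2$, and let $\kappa_i$ be the eigenvalues of $A$. Then $\epsilon_0=\mathrm{KL}(\mathcal N_1\Vert\mathcal N_2)$ satisfies
$$2\epsilon_0=\sum_i\kappa_i^2\varphi(\kappa_i)+u^\top(I+A)^{-1}u.$$
Put $\delta_0=\|A\|_F$ and $\delta=(\delta_0^2+2\|u\|^2)^{1/2}$. Since $|\kappa_i|\le\delta_0$, Lemma 1(i) gives

$$2\epsilon_0\ge f(1+\delta_0)+\frac{\delta^2-\delta_0^2}{2(1+\delta_0)}\ge f(1+\delta_0)+\int_{\delta_0}^{\delta}\frac{x\,dx}{1+x}=f(1+\delta). \tag{9}$$

If $\delta<1$, it likewise gives

$$2\epsilon_0\le f(1-\delta_0)+\frac{\delta^2-\delta_0^2}{2(1-\delta_0)}\le f(1-\delta_0)+\int_{\delta_0}^{\delta}\frac{x\,dx}{1-x}=f(1-\delta). \tag{10}$$

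**Step 3. Proof of (ii).**

The log-density ratio of $\mathcal N_1$ to $\mathcal N_2$ is $\frac12y^\top Ay-u^\top y$ plus a constant, and its mean under $\mathcal N_1$ is $\epsilon_0$. Hence
$$\Delta=\epsilon_0+\tfrac12\operatorname{Tr}\bigl(A(S-I)\bigr)-u^\top\bar y.$$
By Cauchy–Schwarz, $|\Delta-\epsilon_0|\le\delta R/2$. By (9), $\delta\le w_2(2\epsilon)-1$. With Lemma 1(ii), this proves the upper bounds.

For the converse, assume $R>0$, since otherwise $\mathcal N_2=\mathcal N_1$ works. Choose $\delta=1-w_1(2\epsilon)<1$ and $(A,u)=(\delta/R)(S-I,-\bar y)$. Then $I+A\succ0$, and (10) gives $\epsilon_0\le\epsilon$. Moreover, $\Delta=\epsilon_0+\delta R/2\ge R(\sqrt\epsilon-\epsilon)$ by Lemma 1(ii). ∎

**Proposition 2.** Under the hypotheses of Theorem 2 with $\epsilon<1/12$, we have $B^*(\epsilon)<B(\epsilon)$. Thus Theorem 2 implies [3, Theorem 1].

*Proof.* See Appendix F. ∎

### E. Corollaries

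**1) Moment Bound for Log-Concave References.** The bound (2) depends on moments of $P$ rather than on $C$. A bound of that kind also holds without Gaussianity.

**Corollary 2.** In Corollary 1, suppose that $M=\frac12(\mathbb E_PV_1-\mathbb E_{Q_1}V_1)+d\log2$ is finite. Then $M\ge0$ and
$$|\mathrm{KL}(P\Vert Q_2)-\mathrm{KL}(P\Vert Q_1)|\le2g_\epsilon(M).$$

*Proof.* See Appendix G. ∎

**2) Reverse Direction.**

**Corollary 3.** Let $Q$ and $P$ have positive densities $e^{-V}$ and $e^{-U}$ on $\Omega$. Suppose that $V$ and $\beta V-U$ are convex for some $\beta\ge1$, and that $F=\mathrm{KL}(Q\Vert P)<\infty$. Then every distribution $Q'$ with $\mathrm{KL}(Q'\Vert Q)\le\epsilon$ satisfies
$$\sqrt{\mathrm{KL}(Q'\Vert P)}\le\sqrt F+\sqrt{w_2\bigl(f(\beta)+F\bigr)\,\epsilon}.$$

*Proof.* The case $F=0$ is trivial. Otherwise, apply Theorem 1(i) to the triple $(Q',Q,P)$, with $F$ as the perturbation size. ∎

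**3) Multiple Perturbation Steps.**

**Corollary 4.** Let $\mathcal N_1,\dots,\mathcal N_k$ be nondegenerate Gaussians with $\mathrm{KL}(\mathcal N_i\Vert\mathcal N_{i+1})\le\epsilon_i$, and let $\mathrm{KL}(P\Vert\mathcal N_1)<\infty$. Then
$$\prod_{i<k}w_1(2\epsilon_i)\le\frac{w_2\bigl(2\,\mathrm{KL}(P\Vert\mathcal N_k)\bigr)}{w_2\bigl(2\,\mathrm{KL}(P\Vert\mathcal N_1)\bigr)}\le\prod_{i<k}w_2(2\epsilon_i).$$

*Proof.* Applying the increasing map $x\mapsto w_2(2x)$ to Theorem 2(i) gives the case $k=2$. Multiply these inequalities along the chain. ∎

## V. Numerical Comparison and Discussion

The one-dimensional experiment of [3] uses $\mathcal N_1=\mathcal N(0,1)$ and a bimodal $P$ with $R\approx4.002$. In the table, $|\Delta|$ and $B(\epsilon)$ are the values reported there. The last column is evaluated from the formula in Theorem 2.

| Perturbation | $\epsilon$ | $\lvert\Delta\rvert$ | $B(\epsilon)$ | $B^*(\epsilon)$ |
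|---|---|---|---|---|
| mean-plus, mean-minus | 0.080 | 0.08 | 4.66 | 1.43 |
| sigma-expand | 0.074 | 0.83 | 3.69 | 1.37 |
| sigma-shrink | 0.068 | 1.30 | 3.61 | 1.30 |
| both-plus | 0.056 | 0.60 | 3.45 | 1.16 |
| both-minus | 0.081 | 0.95 | 4.52 | 1.45 |

In the flow-based OOD analysis of [3], the threshold $1/12$ leads to splitting the latent coordinates into small groups. Theorem 2 has no threshold and applies to the whole latent vector.

Corollary 3 addresses the reverse divergence in that analysis. Take $Q$ to be the prior, $Q'$ the in-distribution latent law and $P$ the OOD latent law. For fixed $\beta$ and $\epsilon$, a large $\mathrm{KL}(Q'\Vert P)$ forces a large $\mathrm{KL}(Q\Vert P)$, with no Gaussian approximation of $Q'$. This does require the curvature bound on $P$, which we have not checked for trained models.

## VI. Conclusion

For a log-concave reference and a perturbation of bounded relative curvature, the worst-case change in KL divergence is independent of the dimension and is attained by asymmetric Laplace distributions. For Gaussian references, the worst-case change for a given $P$ is $R\sqrt\epsilon+O(\epsilon)$. Theorem 1 is sharp over the class of references. Finding the exact bound for a prescribed $Q_1$, such as a Gaussian with non-Gaussian perturbations, is not addressed here.

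## Appendix: Supporting Proofs

### A. Proof of Lemma 1

(i) Since $f(1+u)=\int_0^u\frac{x}{1+x}\,dx$, we have $\varphi(u)=\int_0^1\frac{x}{1+ux}\,dx$, which decreases in $u$.

(ii) Put $u=\sqrt{2t}$.

- From $e^u\ge1+u+t$ we get $f(1+u+t)\ge t$, so $w_2(t)\le1+u+t$.
- From $e^{-u}\le1-u+t$ we get $f(e^{-u})\le t$, so $w_1(t)\le e^{-u}\le1-u+t$.
- By (i), $t=f(w_1(t))\ge(1-w_1(t))^2/2$.

Convexity of $f$ gives $f(1+b-\beta)\le f(b)-f(\beta)=\epsilon$ and $f(1+a-\alpha)\le f(a)-f(\alpha)=\epsilon$. Hence $b-\beta\le w_2(\epsilon)-1$ and $\alpha-a\le1-w_1(\epsilon)$, and the bounds on $a$ and $b$ follow.

(iii) Jensen's inequality for the density $2x$ on $[0,1]$ gives $\varphi(u)\ge1/(2+4u/3)>1/3$ for $0<u<3/4$. Taking $u=\sqrt{6\epsilon}<1/\sqrt2$ gives $f(1+\sqrt{6\epsilon})>2\epsilon$. ∎

### B. Proof of Lemma 2

Let $G$ and $G^*$ be the tail functions of $Z$ and $Z^*$, and put $\Gamma=G-G^*$. If $\phi$ is monotone and $C^1$, and $\phi(Z),\phi(Z^*)$ are integrable, then Fubini's theorem gives
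$$\mathbb E\phi(Z)-\mathbb E\phi(Z^*)=\int\phi'(z)\Gamma(z)\,dz,$$
with absolute convergence. Therefore

$$\int\Gamma(z)\,dz=\int e^{\eta z}\,\Gamma(z)\,dz=0. \tag{11}$$

On $(-\infty,z_0]$ we have $G^*=1$, so $\Gamma\le0$. On $(z_0,\infty)$, $\log G^*$ is affine, so $G/G^*$ is log-concave. Thus $J=\{\Gamma>0\}$ is an interval contained in $(z_0,\infty)$. By right-continuity, it is not a single point.

If $J$ is empty, (11) forces $\Gamma=0$ almost everywhere, and the claim holds.

Suppose that $J$ is unbounded, with left endpoint $z_1$. Then $\eta(e^{\eta z}-e^{\eta z_1})\Gamma(z)$ is nonnegative everywhere and positive for $z>z_1$. This contradicts (11).

It remains to treat $J$ with finite endpoints $z_1<z_2$. The function $y\mapsto y^{\eta t}$ is convex on $(0,\infty)$, because $\eta t<0$ or $\eta t\ge1$. Let $\pi$ be the affine function that agrees with it at $e^{\eta z_1}$ and $e^{\eta z_2}$. Then $e^{tz}-\pi(e^{\eta z})$ is nonpositive on $[z_1,z_2]$ and nonnegative elsewhere. Its product with $\Gamma$ is therefore nonpositive, that is,
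$$e^{tz}G(z)\le e^{tz}G^*(z)+\pi(e^{\eta z})\Gamma(z).$$
The last term integrates to zero by (11). Since $\mathbb Ee^{tZ}=t\int e^{tz}G(z)\,dz$ for $t>0$, and likewise for $Z^*$, the claim follows. ∎

### C. Proof of Lemma 3 and of the Inequalities in Proposition 1

Write $m=m_\theta$. The mean of $x_+$ under $L_{\theta,r}$ is $n(r)=\theta/(r\,m(r))$, so

$$K_\theta(r,c)=\log\frac{r}{m(r)}-\log\frac{c}{m(c)}+(c-r)\,n(r). \tag{12}$$

The identity $(c-r)n(r)=c/r-m(c)/m(r)$ turns this into (4).

The derivative of $\log(r/m(r))$ is $n(r)$, and $n'<0$. Hence
$$\partial_rK_\theta(r,1)=(1-r)\,n'(r),\qquad \partial_cK_\theta(1,c)=n(1)-n(c),$$
and both are negative on $(0,1)$. By (4), $K_\theta(r,1)\to\infty$ as $r\to0$, because $m(r)\to\theta>0$.

For $\theta<1$, the potential of $L_{\theta,c}$ is $\frac{m(c)}{1-\theta}\,x_+$ plus an affine function. For $\theta=1$, it is affine. Since $m(1)=1$, this proves Lemma 3.

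For Proposition 1, (12) gives
$$K_\theta(r,c)=K_\theta(r,1)+K_\theta(1,c)+(c-1)\bigl(n(r)-\theta\bigr).$$
If $r\le1$, then $r\le m(r)\le1$, and so
$$K_\theta(r,1)\le(1-r)\,n(r)=n(r)-\frac{\theta}{m(r)}\le n(r)-\theta.$$
Taking $c=b$ gives $B_+\ge bC+\epsilon$. Taking $c=a$ gives $B_-\le aC+\epsilon$ when $r\le a$. When $r>a$, we have $B_-=0$. ∎

### D. Proof of Lemma 5

**Step 1. Reduction.** Differentiation gives
$$\Psi_s'(x)=\frac{s(s-1)}{1-s+sx}\,f'(x).$$
As $x$ moves from $\gamma$ to $c$, the value $f(x)$ increases by $\epsilon$. Along this segment, $1-s+sx\ge1-s+sc>0$, and $s(s-1)\ge0$. Integrating proves the second inequality in (5).

The same formula shows that $\Psi_s$ is nondecreasing along the segment. It therefore suffices to prove the first inequality when $\epsilon=\mathrm{KL}(Q_1\Vert Q_2)$. If this divergence is zero, then $H(s)=1$ and the claim is trivial. So assume that $\mathbb Eh(X)=\epsilon>0$, and recall that $\mathbb Ee^{-h(X)}=1$.

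**Step 2. Upper case.** Let $Z^*=\log(\beta/b)+(b-1)\xi$. Using $f(b)=f(\beta)+\epsilon$, we find
$$\mathbb EZ_{\rm up}=\epsilon+\beta-1=\mathbb EZ^*,\qquad \mathbb Ee^{-Z_{\rm up}}=\frac1\beta=\mathbb Ee^{-Z^*}.$$
Lemma 2 with $\eta=-1$ and $t=-s$ gives
$$\frac{H(s)}{1-s+s\beta}\le\frac{(b/\beta)^s}{1-s+sb}.$$

**Step 3. Lower case.** Let $Z^*=\log(a/\alpha)+(1-a)\xi$. Using $f(a)=f(\alpha)+\epsilon$, we find
$$\mathbb EZ_{\rm lo}=1-\alpha-\epsilon=\mathbb EZ^*,\qquad \mathbb Ee^{Z_{\rm lo}}=\frac1\alpha=\mathbb Ee^{Z^*}.$$
Lemma 2 with $\eta=1$ and $t=s$ gives
$$\frac{H(s)}{1-s+s\alpha}\le\frac{(a/\alpha)^s}{1-s+sa}.$$

In each case, taking logarithms gives the first inequality in (5). ∎

### E. Proof of Lemma 6

Choose affine coordinates in which $\mathcal N_1=\mathcal N(0,I)$ and $\Sigma_2^{-1}=\operatorname{diag}(1+\kappa_i)$, and put $u=\Sigma_2^{-1}\mu_2$. Up to an additive constant, $h(X)$ is the sum of the independent variables
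$$Y_i=\tfrac12\kappa_i(X_i^2+\tilde X_i^2)-u_i(X_i+\tilde X_i),$$
where all $X_i,\tilde X_i$ are independent standard Gaussians.

If $\kappa_i=0$, then $Y_i$ is Gaussian or zero. Otherwise, $Y_i$ is an affine image of a noncentral $\chi^2$ variable with two degrees of freedom. For some $\nu\ge0$, the density of the latter on $(0,\infty)$ is
$$\tfrac12e^{-(y+\nu)/2}\,\Phi(\nu y/4),\qquad \Phi(z)=\sum_{k\ge0}\frac{z^k}{(k!)^2}.$$
This density is known to be log-concave, and we include a short check. By Vandermonde's identity, the coefficient of $z^n$ in $(\Phi')^2-\Phi\Phi''$ is
$$\frac{1}{n!\,(n+2)!}\left[\binom{2n+2}{n+1}-\binom{2n+2}{n}\right]\ge0.$$
So $\Phi$ is log-concave on $[0,\infty)$.

Thus each $Y_i$ is constant or has a log-concave density. By Prékopa's theorem, the same holds for $h(X)$ and $-h(X)$, and both have log-concave tails. ∎

### F. Proof of Proposition 2

The Gaussian KL formula gives $(\mu_1-\mu_2)^\top\Sigma_2^{-1}(\mu_1-\mu_2)\le2\epsilon$. Hence $\|\mu_1\|\le\|\mu_2\|+\sigma\sqrt{2\epsilon}$, and
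$$\begin{aligned}\operatorname{Tr}S&\le p_1\bigl(M_2+2\|\mu_1\|M_1+\|\mu_1\|^2\bigr)\\&\le p_1\bigl(M_2+2\|\mu_2\|M_1+\|\mu_1\|^2\bigr)+2\sqrt{2\epsilon}\,p_1\sigma M_1.\end{aligned}$$
Using $p_2\sigma^2\ge1$ and $-\log(1-x)\ge x$ in (2), we obtain
$$B(\epsilon)\ge\epsilon+\frac{\sqrt{6\epsilon}}2\bigl(\sqrt d+\operatorname{Tr}S\bigr).$$
Since $\|\bar y\|^2\le\operatorname{Tr}S$ and $\|S\|_F\le\operatorname{Tr}S$,
$$R^2=\|S\|_F^2+d-2\bigl(\operatorname{Tr}S-\|\bar y\|^2\bigr)\le\bigl(\sqrt d+\operatorname{Tr}S\bigr)^2.$$
Lemma 1(iii) now gives $B^*(\epsilon)<B(\epsilon)$. ∎

### G. Proof of Corollary 2

Put $\epsilon_0=\mathrm{KL}(Q_1\Vert Q_2)$ and $\Delta=\mathbb E_Ph$. The entropy $\mathbb E_{Q_1}V_1$ of a log-concave density is finite.

Let $s$ be admissible or zero. The function
$$W=V_1+sh=(1-s+s\gamma)V_1+s(V_2-\gamma V_1)$$
is convex. For $x\in\Omega$, restrict the integral $H(s)=\int_\Omega e^{-W}$ to $(x+\Omega)/2$. This gives
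$$H(s)\ge2^{-d}\int_\Omega e^{-W((x+y)/2)}\,dy\ge2^{-d}e^{-W(x)/2}\,\mathbb E_{Q_1}e^{V_1-W/2}.$$
Apply Jensen's inequality to the last expectation, take logarithms, and average over $x\sim P$. The result is
$$M+s\,\frac{\Delta+\epsilon_0}{2}\ge-\log H(s).$$

At $s=0$, this gives $M\ge0$. For admissible $s$, it is (6) with $C$ replaced by $M$ and $D-C$ replaced by $(\Delta+\epsilon_0)/2$. Step 3 of the proof of Theorem 1 uses only (5), (6) and $C\ge0$, so (8) becomes
$$2\epsilon-2g_\epsilon(M)\le\Delta+\epsilon_0\le2g_\epsilon(M).$$
Since $0\le\epsilon_0\le\epsilon$, we conclude that $|\Delta|\le2g_\epsilon(M)$. ∎
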